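# Near-Optimal Age of Incorrect Information With Source-Independent Memory for Markov Sources Under Hybrid ARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Incorrect Information (AoII) of a finite irreducible Markov source, monitored over a hybrid automatic repeat request (HARQ) link under a constraint on the expected average transmission rate. Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis describe an optimal policy as a mixture of two stationary policies that read the unbounded AoII. We show that the AoII can be replaced by a randomly updated register whose size does not depend on the source, the channel or the rate. The transmitter still observes the source, the estimate and the packet count. With $M$ register values, a mixture of two policies meets the constraint and is within a factor $1+O(\log^3M/M)$ of the optimum over all policies. A binary source shows that no factor below $1+1/M$ can be guaranteed. Hence $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits are necessary and sufficient, in the worst case, for relative error $\varepsilon$. We also show that a finite, instance-dependent register attains the optimum exactly. For rational data, we give a fully polynomial-time approximation scheme that uses a register with polynomially many values.

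## I. Introduction

A remote monitor is useful only while its picture of the source is reasonably current. The Age of Information [2] measures the time since the newest delivered sample was generated. It therefore grows even when that sample is still correct. The Age of Incorrect Information (AoII) [3] charges only for errors. With source $S_t$, estimate $W_t$ and the indicator distortion, it equals

$$\delta_t=t-\max\{t'\le t:S_{t'}=W_{t'}\}.$$

Threshold policies minimize the AoII of symmetric sources [3]. For general continuous-time sources, thresholds that depend on the source and the estimate are optimal [4]. In discrete time, [5] optimizes within the class of estimate-dependent thresholds. For an age that restarts whenever the error changes, [6] proves that thresholds are optimal and that truncating the age is asymptotically optimal.

The closest work is that of Bountrogiannis et al. [1], who treat arbitrary finite irreducible sources with HARQ and a rate constraint. Their main result [1, Thm. 1] states that a randomized mixture of two stationary policies is optimal. These policies have an infinite state space and are regarded there as intractable. The algorithms of [1] therefore assume a threshold structure and truncate the AoII, without a quantitative bound on the loss.

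We ask how much the transmitter must remember about the AoII. An error period can be arbitrarily long, and different states of one source can have very different time scales. One might thus expect the memory to grow with the source, as the memory of counter-based strategies does in finite-horizon Markov decision processes (MDPs) [8]. Memory limits for partially observed models are studied in [9]. For the AoII, we show that the required memory can be bounded in terms of the accuracy alone.

Our contributions, for the model of [1], are as follows.

- For every finite irreducible source, the two policies in an optimal mixture can be taken deterministic and constant in the AoII beyond a finite level. The mixture is drawn once, at time zero.
- For every such source, a mixture of two randomized policies with $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ register values is feasible and $(1+\varepsilon)$-optimal. The implied constant is absolute. This is our main result, and its proof is nonconstructive.
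- In the worst case, at least $1/\varepsilon$ values are needed. For deterministic policies, no source-independent number of values gives any finite ratio.
- For rational data, a feasible $(1+\varepsilon)$-optimal policy with an instance-dependent register can be computed in time polynomial in the input length and $1/\varepsilon$.

We borrow several ideas. Lagrangian mixtures come from [10], [12], and the vanishing-discount argument from [11]. A single initial draw followed by steering is used for finite multichain estimation models in [7]. Our counter is that of Morris [13], in floating-point form [14]. The variance identity and its use in the lower bound follow Aldous and Shepp [15]; see [16] for discrete time. Representing controller nodes by linear functions is standard for partially observed MDPs [17], and geometric level sets are standard in approximate dynamic programming [18]. The new step is a rounding rule that can be applied in every slot, on a grid that changes with the state, without the errors accumulating.

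## II. Problem Definition

### A. Communication Model

The source is an irreducible Markov chain on $\{1,\dots,N\}$, $N\ge2$, with transition probabilities $p_{i,j}$. In slot $t$ the transmitter waits ($y_t=0$) or sends $S_t$ ($y_t=1$). A packet is decoded with probability $d(r_t)$, independently of the source transition. Here $r_t\in\{0,\dots,r_{\max}\}$ is the packet count, and $d$ is nondecreasing with values in $(0,1)$.

After a decoding, $W_{t+1}=S_t$. Otherwise $W_{t+1}=W_t$. If a packet fails and $S_{t+1}=S_t\ne W_t$, then $r_{t+1}=\min(r_t+1,r_{\max})$. In every other case $r_{t+1}=0$.

The *reduced state* $x_t=(S_t,W_t,r_t)$ is a finite controlled chain with kernels $P_y$. Its states split into the regeneration set $\mathcal C=\{(s,s,0)\}$ and the error set $\mathcal E=\{(s,w,r):s\neq w\}$. On $\mathcal C$ the two actions have the same transition law. The AoII obeys

$$\delta_{t+1}=(\delta_t+1)\,\mathbf 1\{x_{t+1}\in\mathcal E\}.$$

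We use two elementary properties.

*Error periods end.* Let $\alpha$ be the smallest positive $p_{i,j}$ multiplied by $1-d(r_{\max})$. From a state in $\mathcal E$, let $\tau$ be the number of slots spent before entering $\mathcal C$. With probability at least $\alpha^N$, the source follows a shortest path to the current estimate while nothing is decoded. Hence, under every policy and after every history,

$$\Pr(\tau>nN)\le(1-\alpha^N)^n,\qquad \mathbb E\tau\le H\triangleq N\alpha^{-N}.\tag{1}$$

In particular, $\delta_t$ has geometric tails, uniformly in $t$ and in the policy.

*Steering.* Let $z=(s,s,0)$. The rule "transmit exactly when $S_t=s\ne W_t$" reaches $z$ from every state, because the source is irreducible and $d(0)>0$. The reduced chain is finite, so the hitting time has geometric tails.

### B. Optimization Problem

Fix an initial state and $R\in(0,1]$. For a policy $\psi$, possibly randomized and history-dependent, let

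$$\bar J_\psi=\limsup_{T\to\infty}\frac1T\,\mathbb E_\psi\sum_{t<T}\delta_t,\qquad \bar R_\psi=\limsup_{T\to\infty}\frac1T\,\mathbb E_\psi\sum_{t<T}y_t .$$

**Definition 1 (Main problem).** A policy is *feasible* if $\bar R_\psi\le R$. The optimal value $J^*$ is the infimum of $\bar J_\psi$ over feasible policies.

If $S_{t+1}\ne S_t$, then $\delta_t+\delta_{t+1}\ge1$. The source changes with positive frequency, so $J^*>0$. The policy that never transmits has rate zero and a finite average AoII, which we denote by $J_0$.

That policy has $N$ recurrent classes, so the model is not unichain. The Bellman equation holds nonetheless.

**Lemma 1.** For every $\lambda\ge0$ there are $g_\lambda\geq 0$ and $V_\lambda$ such that

$$g_\lambda+V_\lambda(x,\delta)=\min_y\Big\{\delta+\lambda y+\sum_{x'}P_y(x,x')V_\lambda(x',\delta')\Big\},\tag{2}$$

where $\delta'=(\delta+1)\mathbf 1\{x'\in\mathcal E\}$. On bounded sets of $\lambda$, both $g_\lambda$ and $|V_\lambda(x,\delta)|/(1+\delta)$ are uniformly bounded. From every initial state, every policy satisfies $\bar J_\psi+\lambda\bar R_\psi\ge g_\lambda$.

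*Proof.* See Appendix A. ∎

## III. Optimal Policy Structure

**Definition 2.** $\mathcal G(M)$ is the class of policies that keep a register $j_t\in\{1,\dots,M\}$ and use two time-invariant kernels. The first draws $y_t$ given $(x_t,j_t)$. The second draws $j_{t+1}$ given $(x_t,j_t,y_t,x_{t+1})$. The policy is *deterministic* if both kernels are. A *mixture* draws one policy at time zero and follows it forever.

A policy in $\mathcal G(M)$ has no access to $\delta_t$ except through its register. Its kernels may depend on the instance.

For these policies, both upper limits in Section II-B are limits. Indeed, $(x_t,j_t)$ is a finite Markov chain. Thus $\mathbb Ey_t$ and each term of $\mathbb E\delta_t=\sum_{n\ge1}\Pr(\delta_t\ge n)$ have Cesàro limits, and (1) dominates the sum. The averages of a mixture are therefore the weighted averages of its components.

**Theorem 1.** For every instance of the model, the following hold.

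1. There is a finite $\Delta$ such that $J^*$ is attained by a feasible mixture of two deterministic policies that depend only on $(x_t,\min(\delta_t,\Delta))$. Both minimize $\bar J_\psi+\lambda^*\bar R_\psi$ for the same $\lambda^*\ge0$.
2. For every integer $k\ge4$, there is a feasible mixture $\psi$ of two policies in $\mathcal G(36k^32^k)$ with
$$\bar J_\psi\le(1+16\cdot2^{-k})\,J^*.$$

*Proof.* Part 1 holds because $V_\lambda$ is eventually affine in $\delta$ (Appendix B). Part 2 follows from Proposition 1 below and a separation argument (Appendix E). ∎

The level $\Delta$ depends on the instance. The register size in part 2 does not depend on $N$, $p_{i,j}$, $d$, $r_{\max}$ or $R$.

In [1, Thm. 1] the component is redrawn at every regeneration. Redrawing weights the two rates by the mean cycle lengths, so the overall rate is in general not linear in the mixing probability. We draw once, and we do not rely on that theorem. The next result removes the need to average over the initial draw.

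**Corollary 1.** For $k\ge4$, some single policy in $\mathcal G(72k^32^k+1)$ has, almost surely, time-average rate at most $R$ and time-average AoII at most $(1+16\cdot2^{-k})J^*$.

*Proof.* See Appendix E. ∎

The size in Theorem 1 is optimal up to the logarithmic factor.

**Theorem 2.** Let $N=2$, $p_{1,2}=p_{2,1}=n^{-2}$, $r_{\max}=0$ and $d(0)=1/2$. Let $R$ be the rate of the policy that transmits exactly when $\delta_t\ge n$. As $n\to\infty$:

1. For fixed $M$, every feasible mixture $\psi$ of policies in $\mathcal G(M)$ has $\bar J_\psi\ge(1+1/M-o(1))J^*$.
2. For $M\le n/4$, every feasible mixture $\psi$ of deterministic policies in $\mathcal G(M)$ has $\bar J_\psi\ge(1-o(1))\,nJ^*$.

Both bounds remain true if the component and the register are chosen anew, from the whole history, at every visit to $\mathcal C$.

*Proof.* The constraint forces a minimum fraction of time in error. A small register cannot divide that time into periods of nearly equal length. See Appendix F. ∎

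Part 2 covers deterministic policies that read a truncated AoII, such as those computed in [1]. For them, no fixed truncation level works for all sources.

**Corollary 2.** Let $\Gamma(M)$ be the supremum, over all instances, of $\inf_\psi\bar J_\psi/J^*$, where $\psi$ ranges over feasible mixtures of two policies in $\mathcal G(M)$. As $M\to\infty$,

$$1+\frac1M\le\Gamma(M)\le1+O\!\left(\frac{\log^3M}{M}\right).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with the largest $k$ such that $36k^32^k\le M$. ∎

## IV. $\mathcal G(M)$: The Class of Finite-Register Policies

Fix $k\ge4$, and put $\varepsilon=2^{-k}$ and $\eta=\varepsilon/(2k)$. We first replace the AoII by a randomized counter. At each reduced state we then keep only a bounded number of counter values.

### A. A Randomized Counter

Let $A$ be the least power of two exceeding $H/\varepsilon$. An *octave* is an interval $[2^i,2^{i+1}]\subseteq[1,A]$. Halve it repeatedly, to depth $\min(i,2k)$. The intervals obtained, including the octaves, are *cells*. Those at the last depth are *elementary*. Let $\Lambda$ be the set of all endpoints of cells.

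For $a\in\Lambda\setminus\{A\}$, let $a^+$ be the next point of $\Lambda$, and put $h=a^+-a$. The increment $\xi_a$ equals $h$ with probability $1/h$ and is zero otherwise. We set $\xi_A=0$. Increments are always drawn with fresh randomness. For $a<A$,

$$\mathbb E\xi_a=1,\qquad \operatorname{Var}\xi_a=h-1\le\varepsilon^2a.$$

Consequently, let $a\in\Lambda$, let $m$ be a constant, and let $m'\in[0,H]$ be any random variable, possibly dependent on $\xi_a$. Then

$$\mathbb E[(1-\xi_a)m']\le\varepsilon a+\frac\varepsilon2\,\mathbb E(m'-m)^2.\tag{3}$$

For $a<A$, replace $m'$ by $m'-m$ on the left and use $st\le s^2/(2\varepsilon)+\varepsilon t^2/2$. For $a=A$, the left side is at most $H<\varepsilon A$.

An error period of length $\tau$ has cumulative AoII $J\triangleq\tau(\tau+1)/2$. The next identity bounds the last term of (3) in terms of $J$.

**Lemma 2 (cf. [15]).** Suppose a finite absorbing Markov chain spends slots $1,\dots,\tau$ in transient states. Let $m_t$ be the expected number of remaining transient slots, including slot $t$, given the state in slot $t$. Put $m_{\tau+1}=0$. Then

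$$\mathbb EJ=\mathbb E\sum_{t=1}^\tau m_t,\qquad \mathbb E\sum_{t=1}^\tau(m_t-m_{t+1})^2=2\,\mathbb EJ-\mathbb Em_1^2.$$

*Proof.* The first identity follows from $J=\sum_{t\le\tau}(\tau-t+1)$. For the second, sum

$$(m_t-m_{t+1})^2=2m_t(m_t-m_{t+1})-(m_t^2-m_{t+1}^2),$$

and note that $m_t-m_{t+1}$ has conditional mean one. ∎

### B. Rounding the Counter

Suppose the counter is moved from $u$ to $a$, and the error period is then expected to last $m(a)$ more slots. The move hides an expected cost $m(a)(u-a)$. We control these costs with a potential.

For a nonelementary cell $I=[v_0,v_1]$, let $\varphi_I(u)=(u-v_0)(v_1-u)/(v_1-v_0)$ on $I$, and let $\varphi_I=0$ elsewhere. On $[1,A]$, define the Takagi-type function

$$f(u)=u+\eta\sum_{I\text{ nonelementary}}\varphi_I(u).$$

A point outside $\Lambda$ lies in at most $2k$ such cells, and $|\varphi_I'|\le1$. Hence $|f'-1|\le\varepsilon$ off $\Lambda$. Moreover $f(u)\ge u$, and $f$ maps each octave onto itself.

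Let $q$ be continuous, with $q(1)=0$ and slope $2^{i+1}$ on $[2^i,2^{i+1}]$. For $B\in\{1,2,4,\dots\}$ and real $n\in[0,2B/\varepsilon]$, put

$$\Psi_{n,B}(u)=n\max\{f(u),B\}+2\varepsilon\,q(f(u)).$$

This function is nonnegative. On each octave it is a nondecreasing affine function of $f$. For $u\in[2^i,2^{i+1}]\setminus\Lambda$,

$$\varepsilon u\le\Psi_{n,B}'(u)\le(1+\varepsilon)\,n\,\mathbf 1\{u>B\}+5\varepsilon2^i\le\frac{3u}{\varepsilon}.\tag{4}$$

Now let $m:\Lambda\to[1,H]$ be nonincreasing. The ratio $\omega(a)=m(a)/a$ is strictly decreasing. Define *levels* $\ell_i=\varepsilon(1+\eta/2)^i$ for $0\le i\le i_0$, where $i_0$ is the first index with $\ell_{i_0}\ge3/\varepsilon$. *Mark* an elementary cell $[a,a^+]$ if

$$\omega(a^+)\le\ell_i\le\omega(a)\quad\text{for some } i.$$

The *node set* $G(m)$ consists of the point $1$ and the endpoints of all cells that contain a marked cell.

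**Definition 3.** A stochastic kernel $K$ on $\Lambda$ is *admissible for $m$* if every $K(\cdot\mid u)$ is supported on $G(m)$ and

$$\sum_aK(a\mid u)\big[\Psi_{n,B}(a)+m(a)(u-a)\big]\le\Psi_{n,B}(u)\tag{5}$$

for all $u\in\Lambda$ and all $n,B$ as above.

**Lemma 3.** For every nonincreasing $m:\Lambda\to[1,H]$, we have $|G(m)|\le36k^32^k$, and an admissible kernel exists.

**Lemma 4.** Fix an integer $\tau\ge1$. For $1\le t\le\tau$, let $K_t$ be admissible for a nonincreasing function $m^{(t)}:\Lambda\to[1,H]$. Put $u_1=1$, draw $a_t\sim K_t(\cdot\mid u_t)$, and set $u_{t+1}=a_t+\xi_{a_t}$. Then, with $\kappa_1=(1+5\varepsilon)(1+6\varepsilon)$,

$$\mathbb E\sum_{t=1}^\tau\big[(1+\varepsilon)a_t+m^{(t)}(a_t)(u_t-a_t)\big]\le\kappa_1\frac{\tau(\tau+1)}2 .$$

*Proof of Lemmas 3 and 4.* Between two nodes we round with a slight upward bias that cancels the hidden cost. The terms $\varphi_I$ pay for this bias, and the potential telescopes. See Appendix C. ∎

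### C. Approximation of an Error Period

Let $\mathbb E_x^\sigma$ refer to an error period $x_1=x,x_2,\dots,x_\tau$ that begins with AoII one and is controlled by $\sigma$. Put $\kappa=\kappa_1/(1-\varepsilon)$. Since $\varepsilon\le1/16$, we have $\kappa<1+16\varepsilon$.

**Proposition 1.** For every function $c:\mathcal E\times\{0,1\}\to\mathbb R$, there is a policy $\pi\in\mathcal G(36k^32^k)$ with the following properties. It waits on $\mathcal C$, and it initializes its register afresh upon each entry to $\mathcal E$. For every $x\in\mathcal E$ and every policy $\sigma$,

$$\mathbb E_x^\pi\Big[\frac J\kappa+\sum_{t=1}^\tau c(x_t,y_t)\Big]\le\mathbb E_x^\sigma\Big[J+\sum_{t=1}^\tau c(x_t,y_t)\Big].$$

*Proof.* The nodes depend on the remaining error time, which in turn depends on the policy and its nodes. We choose them together as a fixed point. See Appendix D. ∎

The additive cost may have either sign, and it carries no approximation factor. This is why Theorem 1 needs no relaxation of the rate constraint.

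## V. Counter Policies and Polynomial-Time Computation

The fixed point in Proposition 1 does not give an efficient algorithm. If we keep the whole counter, a linear program suffices.

Consider the finite MDP with states $(z,0)$ for $z\in\mathcal C$, and $(x,a)\in\mathcal E\times\Lambda$. Under action $y$, draw $x'\sim P_y(x,\cdot)$ and set $a'=(a+\xi_a)\mathbf 1\{x'\in\mathcal E\}$, where $\xi_0=1$. Call this kernel $\tilde P_y$. Over probability vectors $\mu(x,a,y)$, solve

$$\begin{aligned}\text{minimize}\quad&\sum_{x,a,y} a\,\mu(x,a,y)\\ \text{subject to}\quad&\sum_{x,a,y} y\,\mu(x,a,y)\le R,\\&\sum_y\mu(x',a',y)=\sum_{x,a,y}\mu(x,a,y)\tilde P_y(x,a;x',a')\quad\text{for all }(x',a').\end{aligned}\tag{6}$$

**Theorem 3.** Suppose that $p_{i,j}$, $d(0),\dots,d(r_{\max})$ and $R$ are rational numbers given in binary. Let $\varepsilon=2^{-k}$ with $k\ge4$. A feasible mixture $\psi$ of two policies in $\mathcal G(M')$, with

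$$M'=O\big(\varepsilon^{-2}\log(H/\varepsilon)\big),\qquad \bar J_\psi\le(1+3\varepsilon)J^*,$$

can be computed in time polynomial in the input length and $1/\varepsilon$.

*Proof.* The value of (6) is at most $J^*$, and (3) bounds the amount by which the counter understates the AoII. See Appendix G. ∎

## VI. Conclusion

For every finite irreducible source, the two infinite-state policies of [1] can be replaced by finite ones. Exact optimality requires a register that depends on the instance. Relative error $\varepsilon$ requires only $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits, and the leading term cannot be improved. We have not optimized the constants.

Two questions remain open. The first is whether the factor $\log^3M$ in Corollary 2 can be removed. The second is whether the source-independent size of Theorem 1 can be reached in polynomial time, since Theorem 3 uses a larger register.

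## References

[1] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369, 2026.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, 2020.

[4] I. Cosandal, N. Akar, and S. Ulukus, "Multi-threshold AoII-optimum sampling policies for CTMC information sources," arXiv:2407.08592, 2024.

[5] I. Cosandal, S. Ulukus, and N. Akar, "Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies," arXiv:2606.32010, 2026.

[6] J. Luo and N. Pappas, "On the cost of consecutive estimation error: Significance-aware non-linear aging," arXiv:2410.03637, 2024.

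[7] B. Sun and N. Pappas, "Resource-constrained semantic-aware remote estimation with overlapping sensor coverage," arXiv:2609.07563, 2026.

[8] K. Chatterjee and R. Ibsen-Jensen, "Strategy complexity of finite-horizon Markov decision processes and simple stochastic games," arXiv:1209.3617, 2012.

[9] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[10] F. J. Beutler and K. W. Ross, "Optimal policies for controlled Markov chains with a constraint," *J. Math. Anal. Appl.*, vol. 112, 1985.

[11] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, vol. 37, 1989.

[12] L. I. Sennott, "Constrained average cost Markov decision chains," *Probab. Eng. Inf. Sci.*, vol. 7, 1993.

[13] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, 1978.

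[14] M. Csűrös, "Approximate counting with a floating-point counter," in *Proc. COCOON*, 2010.

[15] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[16] M. Telek, "The minimal coefficient of variation of discrete phase type distributions," in *Proc. 3rd Int. Conf. Matrix-Analytic Methods in Stochastic Models*, 2000.

[17] P. Poupart and C. Boutilier, "Bounded finite state controllers," in *Proc. NIPS*, 2003.

[18] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, 2014.

[19] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.

## Appendix

### A. Proof of Lemma 1

Let $V^\beta$ be the optimal $\beta$-discounted value for the cost $\delta+\lambda y$. It is finite and nonnegative, and it satisfies the discounted Bellman equation. The constants below are uniform in $\beta$ and on bounded sets of $\lambda$.

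Steering to any $z\in\mathcal C$ gives $V^\beta(x,\delta)\le B_1(1+\delta)+V^\beta(z,0)$. Never transmitting gives $(1-\beta)V^\beta(z,0)\le B_2$. Put $v^\beta=\min_{z\in\mathcal C}V^\beta(z,0)$. Under every policy $\mathbb E\beta^\tau\ge1-(1-\beta)H$, so $V^\beta(x,\delta)\ge v^\beta-HB_2$. Therefore

$$-HB_2\le V^\beta(x,\delta)-v^\beta\le B_1(1+\delta).$$

Along some sequence $\beta\uparrow1$, the differences $V^\beta-v^\beta$ converge pointwise to a function $V_\lambda$, and $(1-\beta)v^\beta$ converges to some $g_\lambda\in[0,B_2]$. Each state has finitely many successors, so the discounted equation tends to (2).

Also $(1-\beta)V^\beta(x,\delta)\to g_\lambda$ at every state. The upper limit of the Abel means of a nonnegative sequence is at most that of its Cesàro means. Hence $g_\lambda\le\bar J_\psi+\lambda\bar R_\psi$ for every $\psi$. ∎

We record a consequence. For $x\in\mathcal E$, put

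$$c_\lambda(x,y)=\lambda y-g_\lambda+\sum_{z\in\mathcal C}P_y(x,z)V_\lambda(z,0).$$

Iterate (2) until the error period ends. The remainder vanishes by (1) and the linear growth of $V_\lambda$. Thus

$$V_\lambda(x,\delta)=\min_\sigma\mathbb E_x^\sigma\Big[(\delta-1)\tau+J+\sum_{t=1}^\tau c_\lambda(x_t,y_t)\Big].\tag{7}$$

### B. Proof of Theorem 1, Part 1

Fix $\bar\lambda>J_0/R$, and let $\lambda\in[0,\bar\lambda]$. Let $Q_y$ be the restriction of $P_y$ to $\mathcal E$, and put $m_*(x)=\min_\sigma\mathbb E^\sigma_x\tau$. The numbers

$$\gamma(x,y)=1+Q_ym_*(x)-m_*(x)$$

are nonnegative, and $\min_y\gamma(x,y)=0$ for each $x$.

By (1) and (7), the function $D_\delta(x)=V_\lambda(x,\delta)-\delta m_*(x)$ is bounded uniformly in $x$, $\delta$ and $\lambda$. On $\mathcal E$, equation (2) becomes

$$D_\delta(x)=\min_y\big\{\delta\gamma(x,y)+c_\lambda(x,y)+Q_ym_*(x)+Q_yD_{\delta+1}(x)\big\}.$$

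Hence there is a $\Delta$, independent of $\lambda$, such that only actions with $\gamma(x,y)=0$ attain the minimum when $\delta\ge\Delta$.

For those $\delta$ we have $D_\delta=\mathcal TD_{\delta+1}$, with a Bellman operator $\mathcal T$ that does not involve $\delta$. By (1), $\mathcal T^N$ is a contraction in the supremum norm. Boundedness then gives

$$D_\delta-D_{\delta+1}=\mathcal T^nD_{\delta+n}-\mathcal T^nD_{\delta+n+1}\to0\qquad(n\to\infty).$$

So $D_\delta$ is constant for $\delta\ge\Delta$, and a minimizer in (2) can be chosen as a function of $(x,\min(\delta,\Delta))$. Telescoping (2) shows that this policy has $\bar J+\lambda\bar R=g_\lambda$.

Let $\Pi$ be the finite set of deterministic policies of this form. On $[0,\bar\lambda]$,

$$F(\lambda)\triangleq g_\lambda-\lambda R=\min_{\psi\in\Pi}\big[\bar J_\psi+\lambda(\bar R_\psi-R)\big]$$

is concave and piecewise linear. Since $F(\bar\lambda)\le J_0-\bar\lambda R<0\le F(0)$, it has a maximizer $\lambda^*<\bar\lambda$.

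The right derivative at $\lambda^*$ is nonpositive, so some minimizer $\psi^+$ at $\lambda^*$ has rate at most $R$. If $\lambda^*=0$, use $\psi^+$ alone. Otherwise the left derivative is nonnegative, so some minimizer $\psi^-$ has rate at least $R$. We then mix $\psi^+$ and $\psi^-$ to obtain rate exactly $R$.

In both cases the average AoII is $F(\lambda^*)$. By Lemma 1, every feasible policy has $\bar J_\psi\ge g_\lambda-\lambda R$ for all $\lambda\geq0$. The mixture is therefore optimal. It also follows that $J^*=\max_{\lambda\ge0}(g_\lambda-\lambda R)$ does not depend on the initial state. ∎

### C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* For $k\ge4$,

$$i_0+1\le2+\frac{\ln(3\cdot4^k)}{\ln(1+\eta/2)}\le2+1.67k\,(4k2^k+1)\le7k^22^k.$$

Each level marks at most two cells, because $\omega$ is strictly decreasing. The cells containing a given elementary cell have at most $2k+2$ distinct endpoints. Hence $|G(m)|\le1+14k^22^k(2k+2)\le36k^32^k$.

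We now define $K(\cdot\mid u)$, and write $\Psi=\Psi_{n,B}$. If $u$ is a node, stay at $u$. Otherwise let $v_0$ be the largest node below $u$. Let $v_1$ be the smallest node above $u$, or $A$ if there is none.

Both endpoints of a marked cell are nodes, so $[v_0,v_1]$ contains no marked cell. Thus $[\omega(v_1),\omega(v_0)]$ contains no level. There are three cases.

*Case 1: $\omega(v_0)<\ell_0=\varepsilon$.* Since $\omega(A)<\varepsilon$, this case applies whenever there is no node above $u$. Move to $v_0$. By (4),

$$\Psi(u)-\Psi(v_0)\ge\varepsilon v_0(u-v_0)\ge m(v_0)(u-v_0).$$

*Case 2: $\omega(v_1)>\ell_{i_0}\ge3/\varepsilon$.* Move to $v_1$. By (4),

$$\Psi(v_1)-\Psi(u)\le\frac{3v_1}\varepsilon(v_1-u)\le m(v_1)(v_1-u).$$

*Case 3: both ratios lie between two consecutive levels.* Then $\omega(v_0)<(1+\eta/2)\omega(v_1)$. This implies $m(v_0)\le(1+\eta/2)m(v_1)$ and $v_1<2v_0$.

We claim that $I=[v_0,v_1]$ is a cell. Let $O$ be the octave containing $[v_0,v_0^+]$. Since $v_1<2v_0$, at least one of the nodes $v_0,v_1$ is interior to $O$. Hence $O$ contains a marked cell, and its endpoints are nodes. The other nodes in $O$ are exactly the midpoints of its nonelementary cells that contain a marked cell. They arise by recursive halving, so consecutive nodes in $O$ bound a cell. The cell $I$ is nonelementary, because $u\in\Lambda$ is interior to it.

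Draw $a\in\{v_0,v_1\}$ with probabilities

$$K(v_0\mid u)\propto m(v_1)(v_1-u),\qquad K(v_1\mid u)\propto m(v_0)(u-v_0).$$

Then $\mathbb E[m(a)(u-a)]=0$, and

$$0\le\mathbb Ea-u=\frac{(m(v_0)-m(v_1))(u-v_0)(v_1-u)}{m(v_0)(u-v_0)+m(v_1)(v_1-u)}\le\frac\eta2\varphi_I(u).$$

Let $\chi$ be the chord of $f$ over $I$. If a cell $I'$ strictly contains $I$, then $\varphi_{I'}$ is concave on $I$. If $I'$ lies inside $I$, then $\varphi_{I'}$ is nonnegative and vanishes at $v_0$ and $v_1$. All other terms vanish on $I$. Hence $f(u)\ge\chi(u)+\eta\varphi_I(u)$. The slope of $\chi$ is at most $2$, so

$$\mathbb Ef(a)=\chi(\mathbb Ea)\le\chi(u)+\eta\varphi_I(u)\le f(u).$$

On $O$, the function $\Psi$ is nondecreasing and affine in $f$. Thus $\mathbb E\Psi(a)\le\Psi(u)$, which gives (5). In all three cases the kernel does not depend on $n$ or $B$. ∎

*Proof of Lemma 4.* Let $B$ be the least power of two that is at least $\max(1,\varepsilon\tau)$. Then $B\le1+2\varepsilon\tau$. For $1\le t\le\tau+1$, put

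$$n_t=(1+6\varepsilon)(\tau-t+1)\le 2B/\varepsilon,\qquad \Psi_t=\Psi_{n_t,B}.$$

By (4), the bound $\mathbb E\xi_a\le1$, and $f(a)\ge a$,

$$\begin{aligned}\mathbb E\Psi_{t+1}(a+\xi_a)&\le\Psi_{t+1}(a)+(1+\varepsilon)n_{t+1}+5\varepsilon a\\&\le\Psi_t(a)-(1+\varepsilon)a+(1+\varepsilon)n_{t+1}.\end{aligned}$$

Combining this with (5) gives

$$\mathbb E\big[(1+\varepsilon)a_t+m^{(t)}(a_t)(u_t-a_t)\big]\le\mathbb E\Psi_t(u_t)-\mathbb E\Psi_{t+1}(u_{t+1})+(1+\varepsilon)n_{t+1}.$$

Sum over $t$, using $\Psi_{\tau+1}\ge0$ and $\Psi_1(1)=n_1B$. The total is at most

$$(1+6\varepsilon)\Big[\tau+2\varepsilon\tau^2+(1+\varepsilon)\frac{\tau(\tau-1)}2\Big]\le\kappa_1\frac{\tau(\tau+1)}2.\qquad∎$$

### D. Proof of Proposition 1

Write $c_t=c(x_t,y_t)$. For arbitrary $c$, we construct $\pi$ such that

$$\mathbb E_x^\pi\Big[(1-\varepsilon)J+\sum_tc_t\Big]\le\mathbb E_x^\sigma\Big[\kappa_1J+\sum_tc_t\Big].\tag{8}$$

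Applying (8) to $\kappa_1c$ and dividing by $\kappa_1$ proves the proposition.

**Step 1: Controllers.** A *plan* is a pair $\theta=(y,e)\in\{0,1\}\times\Lambda$. A *controller* consists of distributions $\pi(\cdot\mid x,a)$ on plans, for $(x,a)\in\mathcal E\times\Lambda$, and kernels $K_x$ on $\Lambda$, for $x\in\mathcal E$.

At $(x,a)$, the controller draws a plan $(y,e)$, takes action $y$, and draws $\xi_e$. If the next state $x'$ is in $\mathcal E$, it draws $a'\sim K_{x'}(\cdot\mid e+\xi_e)$. The plan's value $e$ need not equal $a$. Define

$$\begin{aligned}m_\theta(x)&=1+\mathbb E\,m(x',a'),\\ b_\theta(x)&=c(x,y)+\varepsilon e+\mathbb E\big[b(x',a')+\xi_e\,m(x',a')\big],\\ m(x,a)&=\sum_\theta\pi(\theta\mid x,a)m_\theta(x),\qquad b(x,a)=\sum_\theta\pi(\theta\mid x,a)b_\theta(x).\end{aligned}\tag{9}$$

The expectations are over one step from $x$ under plan $\theta$, and $m=b=0$ on $\mathcal C$. By (1), these linear systems have unique solutions, which depend continuously on the controller. The number $m(x,a)\in[1,H]$ is the expected remaining length of the error period.

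**Step 2: A fixed point.** Put $\hat m_x(a)=\min_{a'\le a}m(x,a')$. Assign to $(\pi,K)$ the set of all controllers $(\pi',K')$ such that

- each $\pi'(\cdot\mid x,a)$ is supported on the plans minimizing $b_\theta(x)+a\,m_\theta(x)$, and
- each $K'_x$ is admissible for $\hat m_x$.

This set is nonempty by Lemma 3. It is convex because (5) is linear in the kernel.

The correspondence also has a closed graph. The first condition and (5) pass to limits by continuity. For the support condition, note that marks are defined by finitely many weak inequalities. Hence $\hat m^{(n)}\to\hat m$ implies $G(\hat m^{(n)})\subseteq G(\hat m)$ for all large $n$.

Kakutani's theorem [19] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. The controllers form a finite product of simplices, so the theorem applies. Let $(\pi,K)$ be a fixed point. Then

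$$U(x,a)\triangleq b(x,a)+a\,m(x,a)=\min_\theta\big[b_\theta(x)+a\,m_\theta(x)\big].\tag{10}$$

In particular, $b(x,a)+a\,m(x,a)\le b(x,a')+a\,m(x,a')$ for all $a,a'$. Adding the same inequality with $a$ and $a'$ exchanged gives

$$(a-a')\big(m(x,a)-m(x,a')\big)\le0.$$

Thus $m(x,\cdot)$ is nonincreasing and equals $\hat m_x$. So $K_x$ is admissible for $m(x,\cdot)$.

**Step 3: The register.** Wait on $\mathcal C$. On entering $x\in\mathcal E$ from $\mathcal C$, draw $a\sim K_x(\cdot\mid1)$, and then follow the controller. If the system starts in $\mathcal E$, initialize in the same way.

At state $x$, the value $a$ always lies in $G(m(x,\cdot))$. The register stores its rank in that set, which is at most $36k^32^k$. The plan need not be stored. Given $(x,a,y)$, the next state is independent of $e$, so $e$ can be drawn from its conditional law during the register update. We obtain a policy in $\mathcal G(36k^32^k)$, again denoted by $\pi$.

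For $u\in\Lambda$, define

$$\begin{aligned}\bar U(x,u)&=\sum_aK_x(a\mid u)\big[b(x,a)+u\,m(x,a)\big]\\&=\sum_aK_x(a\mid u)\big[U(x,a)+m(x,a)(u-a)\big],\end{aligned}\tag{11}$$

with $\bar U=0$ on $\mathcal C$. We show that $\bar U(x,1)$ lies between the two sides of (8).

**Step 4: Comparison with $\sigma$.** Use the plan $(y,a)$ in (10). For either action $y$, this gives

$$U(x,a)\le c(x,y)+(1+\varepsilon)a+\sum_{x'}P_y(x,x')\,\mathbb E\bar U(x',a+\xi_a).\tag{12}$$

Run $\sigma$ from $x$. Alongside it, generate

$$u_1=1,\qquad a_t\sim K_{x_t}(\cdot\mid u_t),\qquad u_{t+1}=a_t+\xi_{a_t},$$

using independent randomness that $\sigma$ does not see. Apply (11) and (12) alternately. All terms are bounded and $\tau$ has geometric tails, so

$$\bar U(x,1)\le\mathbb E_x^\sigma\sum_{t=1}^\tau\big[c_t+(1+\varepsilon)a_t+m(x_t,a_t)(u_t-a_t)\big].$$

Condition on the entire trajectory of $\sigma$, including $\tau$. The auxiliary variables do not affect this trajectory, so their conditional law is the one in Lemma 4. Therefore

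$$\bar U(x,1)\le\mathbb E_x^\sigma\Big[\kappa_1J+\sum_tc_t\Big].$$

**Step 5: The true cost of $\pi$.** Now run $\pi$. Let $m_t=m(x_t,a_t)$, with $m_{\tau+1}=0$. Let $e_t$ and $\xi_t$ be the plan value and the increment in slot $t$. Unrolling (9) gives

$$\bar U(x,1)=\mathbb E_x^\pi\Big[m_1+\sum_{t=1}^\tau\big(c_t+\varepsilon e_t+\xi_tm_{t+1}\big)\Big].$$

By Lemma 2, $\mathbb E_x^\pi J=\mathbb E_x^\pi[m_1+\sum_{t\le\tau}m_{t+1}]$. Subtract, and apply (3) conditionally on the past and the current plan:

$$\begin{aligned}\mathbb E_x^\pi\Big[J+\sum_tc_t\Big]-\bar U(x,1)&=\mathbb E_x^\pi\sum_{t=1}^\tau\big[(1-\xi_t)m_{t+1}-\varepsilon e_t\big]\\&\le\frac\varepsilon2\,\mathbb E_x^\pi\sum_{t=1}^\tau(m_{t+1}-m_t)^2\le\varepsilon\,\mathbb E_x^\pi J.\end{aligned}$$

The last step uses Lemma 2 again. Together with Step 4, this proves (8). ∎

### E. Proofs of Theorem 1, Part 2, and Corollary 1

Let $M=36k^32^k$. Fix $\lambda\ge0$, and apply Proposition 1 to $c_\lambda$. By (7),

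$$\mathbb E_x^\pi\Big[\frac J\kappa+\sum_{t=1}^\tau c_\lambda(x_t,y_t)\Big]\le V_\lambda(x,1)\qquad(x\in\mathcal E).$$

On $\mathcal C$, waiting attains the minimum in (2). Consider a cycle from $z\in\mathcal C$ up to the next visit $Z'$ to $\mathcal C$. Under $\pi$,

$$\mathbb E\Big[\sum_{t\in\text{cycle}}\big(\delta_t/\kappa+\lambda y_t-g_\lambda\big)+V_\lambda(Z',0)\Big]\le V_\lambda(z,0).$$

Sum over the cycles that start before time $T$. By (1), the slots before the first cycle and the part of the last cycle after $T$ contribute $O(1)$ in expectation. Dividing by $T$ and using Lemma 1 gives

$$\bar J_\pi/\kappa+\lambda\bar R_\pi\le g_\lambda\le J^*+\lambda R.\tag{13}$$

Let

$$\mathcal K=\operatorname{conv}\{(\bar R_\pi,\bar J_\pi):\pi\in\mathcal G(M)\}+\mathbb R_+^2.$$

We claim that $(R,\kappa J^*)$ is in the closure of $\mathcal K$. Otherwise some nonzero linear functional with nonnegative coefficients is smaller at that point than its infimum over $\mathcal K$. If its second coefficient is zero, this contradicts $(0,J_0)\in\mathcal K$. If its second coefficient is positive, rescaling it to $1/\kappa$ contradicts (13).

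Recall that $R>0$, $J^*>0$ and $\kappa<1+16\varepsilon$. Mix $(R,\kappa J^*)$ with $(0,J_0)$, giving the latter a small positive weight, and approximate the result from $\mathcal K$. We obtain a finite mixture with rate $R'<R$ and average AoII $J'<(1+16\varepsilon)J^*$.

Now minimize the AoII over the weights of this mixture, subject to total weight one and rate at most $R'$. This linear program has two constraints besides nonnegativity. A basic optimal solution thus has at most two positive weights. This proves part 2. ∎

For Corollary 1, take this two-policy mixture, with its strict inequalities, for an initial state $z_0\in\mathcal C$. First steer to $z_0$, and then repeat the following epoch. Draw a component, and run it for an independent geometric number of slots with mean $1/\zeta$. Then steer back to $z_0$. This requires $2M+1$ register values.

The epochs are independent and identically distributed. Steering has bounded expected length and cost, uniformly in $\zeta$. The expected AoII and transmission count of the first phase, multiplied by $\zeta$, are Abel means. As $\zeta\downarrow0$, they tend to the averages of the mixture. For small $\zeta$, the renewal-reward theorem gives both bounds almost surely. ∎

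### F. Proof of Theorem 2

Write $p=n^{-2}$. An error period ends with probability $p$ in a waiting slot and with probability $1/2$ in a transmitting slot.

Under the threshold policy, $\tau$ is stochastically at most $n-1$ plus a geometric variable of mean $2$. Also $\Pr(\tau\ge n)=(1-p)^{n-1}\to1$. Hence $\mathbb E\tau\sim n$ and $\mathbb E\tau^2\sim n^2$. Periods without error have mean length $1/p$. By renewal-reward, this policy's fraction of time in error $\nu_0$, and the optimal value, satisfy

$$\nu_0=\frac{p\,\mathbb E\tau}{1+p\,\mathbb E\tau}\sim\frac1n,\qquad J^*\le\frac{p\,\mathbb E[\tau(\tau+1)/2]}{1+p\,\mathbb E\tau}\to\frac12.\tag{14}$$

Under any policy, $\nu(t)=\Pr(x_t\in\mathcal E)$ obeys

$$\nu(t+1)-\nu(t)=p-2p\,\nu(t)-\big(\tfrac12-p\big)\,\mathbb E\big[y_t\mathbf 1\{x_t\in\mathcal E\}\big].$$

The threshold policy has rate $R$ and transmits only on $\mathcal E$. Averaging over $t$ therefore shows that every feasible policy has $\liminf_TT^{-1}\sum_{t<T}\nu(t)\ge\nu_0$.

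A *run* is a maximal interval spent in one state of $\mathcal E$. Every run after time zero begins with a change of the source, so runs begin at expected rate at most $p$. A run of length $L$ contributes at least $L(L+1)/2$ to the cumulative AoII.

Suppose that, conditionally on the history at the start of each run,

$$\mathbb E[L(L+1)/2]\ge c_1\mathbb EL-c_2$$

with constants $c_1,c_2\ge0$. Sum over the runs that begin before $T$, and use (1) for the last one. Every feasible policy with this property then has

$$\bar J_\psi\ge c_1\nu_0-c_2p.\tag{15}$$

Each run is governed by a single component. During the run, the register is an absorbing Markov chain with at most $M$ transient states.

*Part 1.* Apply Lemma 2 to this chain. The running minimum of $(m_t)$ falls from $m_1$ to $0$ in at most $M$ steps. Each fall is at most the corresponding $|m_t-m_{t+1}|$. The Cauchy–Schwarz inequality gives $\sum_t(m_t-m_{t+1})^2\ge m_1^2/M$. Therefore, for every $s\ge0$,

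$$\mathbb E\frac{L(L+1)}2\ge\Big(1+\frac1M\Big)\frac{(\mathbb EL)^2}2\ge\Big(1+\frac1M\Big)\Big(s\,\mathbb EL-\frac{s^2}2\Big).$$

Taking $s=\nu_0/p$ in (15) yields

$$\bar J_\psi\ge\Big(1+\frac1M\Big)\frac{\nu_0^2}{2p}\to\frac12\Big(1+\frac1M\Big).$$

Comparison with (14) proves part 1.

*Part 2.* During a run, a deterministic register follows an eventually periodic sequence whose preperiod and period sum to at most $M$.

If the periodic part contains a transmission, then so does every block of $M$ slots. Each transmission ends the run with probability at least $1/2$, so $\mathbb EL\le2M$. Otherwise there is no transmission after slot $M$. Given $L>M$, the variable $L-M$ is then geometric with mean $1/p$, so $\mathbb E[L(L+1)/2]\ge\mathbb E[\max(L-M,0)]/p$.

In both cases $\mathbb E[L(L+1)/2]\ge(\mathbb EL-2M)/p$. By (15),

$$\bar J_\psi\ge\nu_0/p-2M\ge(1-o(1))\,n/2.$$

Comparison with (14) proves part 2. ∎

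### G. Proof of Theorem 3

Run the counter beside an optimal policy, with independent randomness and $a_0=\min(\delta_0,1)$. Conditionally on the trajectory of the system, $\mathbb Ea_t\le\delta_t$. Take a limit point of the time-averaged laws of $(x_t,a_t,y_t)$. It is feasible for (6) and has objective at most $J^*$.

Let $\mu$ solve (6), and use the action probabilities $\mu(y\mid x,a)$. Then $\mu$ is invariant, so it is a convex combination of the stationary laws $\mu_i$ of recurrent classes. As in Appendix E, we can reweight so that at most two classes remain, without increasing the objective or the rate.

By (1), each class contains a state $(z_i,0)$ with $z_i\in\mathcal C$. Component $i$ steers to $z_i$ and then follows $\mu(y\mid x,a)$. It needs at most $|\Lambda|+1\le2+\varepsilon^{-2}\log_2A$ register values. Its rate is $\mathbb E_{\mu_i}y$.

It remains to bound its AoII. Work with the stationary chain of class $i$, and let primes denote the next slot. Let $m=m(x,a)$ be the expected remaining length of the error period, with $m=0$ on $\mathcal C$. The average AoII equals $\mathbb Em$, because both equal $\sum_{n\ge1}\Pr(x_1,\dots,x_n\in\mathcal E)$.

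We have $a'm'=(a+\xi_a)m'$. On $\mathcal E$ we have $\mathbb E[m'\mid x,a]=m-1$, and on $\mathcal C$ we have $a=m=0$. Stationarity of $am$ and of $m^2$ therefore gives

$$\mathbb Ea=\mathbb E[\xi_am'],\qquad \mathbb E(m'-m)^2=2\,\mathbb E[m(m-m')]=2\,\mathbb Em.$$

Inequality (3) also holds for $a=0$, since $\xi_0=1$. Hence

$$\mathbb Em-\mathbb Ea=\mathbb E[(1-\xi_a)m']\le\varepsilon\,\mathbb Ea+\varepsilon\,\mathbb Em.$$

The mixture is thus feasible, and its average AoII is at most $\frac{1+\varepsilon}{1-\varepsilon}J^*\le(1+3\varepsilon)J^*$.

Finally, $\log H=\log N+N\log(1/\alpha)$ is polynomial in the input length. So (6) is a rational linear program of size polynomial in the input length and $1/\varepsilon$. Solving it, finding the recurrent classes and reweighting them all take polynomial time. ∎
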